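# Certifying near-perfect classification for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two Gaussian populations of curves with a common covariance can be separated without error exactly when a certain series, having one term for each principal component, diverges. We determine how much of that series can be seen in a training sample of $n$ curves. Suppose the eigenvalues decay regularly like $j^{-a}$ and the series diverges at a polynomial rate. Then its partial sums, and hence the log error rates of truncated centroid classifiers, can be estimated with vanishing relative error up to truncation point $R_n$ if and only if $R_n=o\{n(\log n)^{2/a}\}$. This range extends past the rank of the sample covariance, and it is attained without knowledge of the decay rates. We also describe how accuracy deteriorates across the range, and find the order of the largest separation between the populations that can be certified from the inner products of the curves.

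**Keywords:** Analytic continuation, centroid classifier, confidence bound, minimax estimation, moment matching, principal components.

## 1 Introduction

We show that a sample of $n$ curves can reveal the performance of classifiers that use many more than $n$ principal components, and we find exactly how many more. The classifiers are those of Delaigle and Hall (2012). Let $\theta_j$ be the $j$th eigenvalue of the covariance, and $\mu_j$ the corresponding coefficient of the difference between the means. For Gaussian data, the error of the ideal centroid classifier based on $r$ components is a decreasing function of the $r$th partial sum of $\sum_j\theta_j^{-1}\mu_j^2$. Classification becomes perfect when this series diverges.

Two passages in that paper prompt our question. Its Theorem 4.1 shows that cross-validation estimates the ideal error rates uniformly over a range of $r$ that is $o_p(n^{1/5})$, and the authors note that assumptions on eigenvalue spacings would permit a longer range. Earlier, they raise and set aside the idea of testing whether the series diverges. Both matters depend on how far along the series the data can see, by any method at all.

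One would expect the answer to be at most $n$ terms, since the sample covariance has fewer than $n$ nonzero eigenvalues. In fact, when $\theta_j$ is of order $j^{-a}$, the boundary is $n(\log n)^{2/a}$. For Brownian noise this is $n\log n$. Short of the boundary, both the eigenvalues and the partial sums can be estimated consistently in ratio. At the boundary the partial sums cannot, even if every eigenvalue is known. A constant factor further out, the entire remainder of the series can be removed, with a compensating change to earlier terms, while the inner products of the curves keep almost the same distribution.

The logarithm arises as follows. The damped series $\sum_j(\theta_j+\lambda)^{-1}\mu_j^2$ can be estimated with polynomial accuracy when $\lambda$ is at least of order $\theta_n$. It is analytic in $\lambda$, and this accuracy suffices to continue it down to $\lambda$ of order $\theta_n/(\log n)^2$. Conversely, past a fixed multiple of $n$ components, the data respond essentially to only the first $O(\log n)$ of the moments $\sum_j\mu_j^2\theta_j^k$. Polynomials of that degree resolve the same scale near zero, and nothing finer.

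Work on near-perfect classification includes that of Berrendero et al. (2018), who explained it through singularity of Gaussian measures; Dai et al. (2017), who studied classifiers based on density ratios; Kraus and Stefanucci (2019), who proved consistency of empirical principal component classifiers under conditions including $n\theta_r^4\to\infty$; and Wakayama and Imaizumi (2021) and Wang et al. (2021), who obtained convergence rates for excess risk. These papers concern the performance of classifiers, rather than the limits on estimating it.

Closest to our problem are Kong and Valiant (2018), who showed that the error of the best linear predictor can be estimated from fewer observations than dimensions, and Verzelen and Gassiat (2018), who gave an impossibility result for unknown covariance. Their results concern additive accuracy in finite dimensions. The upper and lower bounds of Kong and Valiant match up to factors depending on that accuracy, and so leave the logarithmic scale unresolved. Random matrix approximations, such as those of Wei et al. (2022) and Cheng and Montanari (2024), describe the range where $\lambda$ is at least of order $\theta_n$, which is our starting point. Our conclusion resembles the $n\log n$ limit for predicting unseen species (Orlitsky et al., 2016). We know of no earlier determination of the corresponding limit for principal component expansions.

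## 2 Model, theory and methodology

### 2.1 Model

The data are independent Gaussian curves $X_{ki}$ in $L_2(\mathcal I)$, for $k=0,1$ and $1\le i\le n_k$. Their mean is $0$ if $k=0$ and $\mu=\sum_j\mu_j\phi_j$ if $k=1$. Their covariance operator is $K=\sum_j\theta_j\,\phi_j\otimes\phi_j$, where $\theta_1\ge\theta_2\ge\dots>0$ and the $\phi_j$ form an unknown orthonormal basis. We put $n=n_0+n_1$ and keep $n_0/n$ bounded away from 0 and 1.

By Theorem 2.1 of Delaigle and Hall (2012), the centroid classifier that projects onto $\psi^{(r)}=\sum_{j\le r}\theta_j^{-1}\mu_j\phi_j$ has error rate
$$
\mathrm{err}(\psi^{(r)})=1-\Phi\big(\tfrac12\Delta_r^{1/2}\big),\qquad \Delta_r=\sum_{j\le r}\theta_j^{-1}\mu_j^2, \tag{2.1}
$$
and the smallest error of a centroid classifier is $\mathrm{err}_0=1-\Phi(\frac12\Delta_\infty^{1/2})$.

Fix $a>1$, $0<\gamma<a$ and $C_0\ge2$. We use the following conditions, for all $j\ge1$:
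$$
C_0^{-1}j^{-a-1}\le\theta_j-\theta_{j+1}\le C_0\,j^{-a-1}, \tag{2.2}
$$
$$
C_0^{-1}j^{\gamma-1}\le\theta_j^{-1}\mu_j^2\le C_0\,j^{\gamma-1}. \tag{2.3}
$$
Let $\mathcal G$ be the class of pairs $(\mu,K)$ satisfying (2.2), and $\mathcal F$ the subclass that also satisfies (2.3). Condition (2.2) is a two-sided form of the spacing condition of Hall and Horowitz (2007). The restrictions $a>1$ and $\gamma<a$ say only that the curves are square integrable. Condition (2.3) lets the terms wander by a constant factor, so the series cannot be extrapolated by fitting a power law.

Positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $a$, $\gamma$, $C_0$ and the bounds on $n_0/n$. In $\mathcal F$ we have $\theta_j\asymp j^{-a}$ and $\Delta_r\asymp r^\gamma$, so classification is asymptotically perfect. Define
$$
M(\lambda)=\sum_j\frac{\mu_j^2}{\theta_j+\lambda},\qquad F(\lambda)=\sum_j\frac{\theta_j}{\theta_j+\lambda},\qquad H_n=n(\log n)^{2/a}. \tag{2.4}
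$$
For $r\ge1$ we have $F(r^{-a})\asymp r$ in $\mathcal G$, and $M(r^{-a})\asymp r^\gamma$ in $\mathcal F$. In $\mathcal F$ both functions are of order $\lambda^{-1}$ for $\lambda\ge1$.

### 2.2 Range of estimable error rates

Since $\mathrm{err}(\psi^{(r)})$ tends to zero, estimating it with small additive error says little for large $r$. We ask for relative accuracy in its logarithm. The function $g(D)=-\log\{1-\Phi(\frac12D^{1/2})\}$ has $d\log g/d\log D$ bounded away from zero and infinity on $D\ge c$. Hence estimating $\log\mathrm{err}(\psi^{(r)})$ consistently in ratio is equivalent to estimating $\Delta_r$ consistently in ratio.

The estimators $\widehat\Delta_r$ and $\widetilde\theta_r$ below are defined in section 2.3. They do not depend on $a$, $\gamma$ or $C_0$. Part (a) is proved in section A.1, and part (b) in section A.3.

**Theorem 2.1.** *(a) If $R_n=o(H_n)$ then*
$$
\max_{1\le r\le R_n}\big|\widehat\Delta_r/\Delta_r-1\big|\to0\quad\text{and}\quad\max_{1\le r\le R_n}\big|\widetilde\theta_r/\theta_r-1\big|\to0
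$$
*in probability, uniformly in $\mathcal F$.*

*(b) For each $b>0$ there is $\delta>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{r\ge bH_n}\ \inf_{\widetilde\Delta}\ \sup_{\mathcal F}\ P\big(|\widetilde\Delta/\Delta_r-1|>\delta\big)\ge\tfrac12,
$$
*where $\widetilde\Delta$ ranges over all estimators. This remains true if the eigenvalues are fixed at any known sequence satisfying (2.2).*

Thus the log error rates can be estimated uniformly up to $R_n$ if and only if $R_n=o(H_n)$. Almost all of the range $r\le H_n$ is out of reach of cross-validation, because the empirical version of $\psi^{(r)}$ does not exist for $r>n-2$.

**Remark 1.** The obstacle in (b) is ignorance of the eigenfunctions. Put $\widehat\mu=\bar X_1-\bar X_0$ and $\omega=n_0^{-1}+n_1^{-1}$. If $K$ is known, then $\sum_{j\le r}\theta_j^{-1}\langle\widehat\mu,\phi_j\rangle^2-\omega r$ is unbiased for $\Delta_r$ and has variance $4\omega\Delta_r+2\omega^2r$. When $\gamma\ge\frac12$ it is consistent in ratio however large $r$ may be.

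### 2.3 Construction of the estimators

*First step.* Let $\widehat K$ be the pooled sample covariance with divisor $m=n-2$, and let $\widehat\theta_1\ge\dots\ge\widehat\theta_m$ be its nonzero eigenvalues. For $t>0$ put
$$
\widehat q(t)=\frac1m\sum_{j=1}^m\frac{t}{\widehat\theta_j+t},\qquad \widehat\lambda(t)=\frac{t}{\widehat q(t)},
$$
$$
\widetilde M(t)=\widehat q(t)\,\big\langle\widehat\mu,(\widehat K+t)^{-1}\widehat\mu\big\rangle,\qquad \widetilde F(t)=m\{1-\widehat q(t)\}.
$$
Let $t_0=\widehat\theta_{\lfloor m/4\rfloor}$ and $\lambda_0=\widehat\lambda(t_0)$. For $t\ge t_0$, the quantities $\widetilde M(t)$ and $\widetilde F(t)$ estimate $M$ and $F$ at the point $\widehat\lambda(t)$. This change of argument is the usual random matrix correction.

*Second step.* Let $\mathcal S$ be the class of functions $f(\lambda)=\int(x+\lambda)^{-1}\rho(dx)$, where $\rho$ is a nonzero finite positive measure on $[0,\infty)$. Choose $\widehat M\in\mathcal S$ to minimise
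$$
\sup_{t\ge t_0}\big|\log f\{\widehat\lambda(t)\}-\log\widetilde M(t)\big|
$$
to within $n^{-1}$. Obtain $\widehat F\in\mathcal S$ from $\widetilde F$ in the same way, and write $\widehat\rho$ and $\widehat\sigma$ for the two fitted measures. The infimum is unchanged if we allow only finitely many atoms with positive rational locations and masses. We do so, which makes a measurable choice possible. Fitting a population spectral measure through its Stieltjes transform follows El Karoui (2008).

*Third step.* For a measure $\rho$, let $T_\rho(x)=\int_{[x,\infty)}y^{-1}\rho(dy)$. The measures representing $M$ and $F$ are $\rho=\sum_j\mu_j^2\delta_{\theta_j}$ and $\sigma=\sum_j\theta_j\delta_{\theta_j}$. They satisfy $T_\rho(x)=\Delta_r$ and $T_\sigma(x)=r$ for $\theta_{r+1}<x\le\theta_r$. We therefore set
$$
\widetilde\theta_r=\sup\{x>0:T_{\widehat\sigma}(x)\ge r-\tfrac12\},\qquad \widehat\Delta_r=T_{\widehat\rho}\{\tfrac12(\widetilde\theta_r+\widetilde\theta_{r+1})\},
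$$
with $\sup\emptyset=0$.

## 3 Further theoretical properties

### 3.1 Accuracy beyond the rank of the sample covariance

The quantity $M(r^{-a})$ is a smoothly truncated version of $\Delta_r$. For it we can follow the loss of accuracy as $r$ moves from $n$ to $H_n$. The proofs of the next two theorems are in sections A.1 and A.3.

**Theorem 3.1.** *(a) With probability tending to 1, uniformly in $\mathcal F$,*
$$
\big|\widehat M(r^{-a})/M(r^{-a})-1\big|\le C\exp\{-c\,(H_n/r)^{a/2}\}\quad\text{for all }n\le r\le H_n .
$$
*(b) For large $n$ and each $r$ in this range, every estimator of $M(r^{-a})$ has relative error at least $c\exp\{-C(H_n/r)^{a/2}\}$, with probability at least $\frac12(1-n^{-1})$, at some point of $\mathcal F$.*

Since $(H_n/r)^{a/2}=(n/r)^{a/2}\log n$, looking ahead to $r=un$ components permits an error that is a negative power of $n$. The best exponent is of exact order $u^{-a/2}$.

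### 3.2 Confidence bounds for the optimal error rate

Delaigle and Hall (2012) distinguish three regimes. In the first, $\sum_j\theta_j^{-2}\mu_j^2<\infty$, and a single projection is optimal but imperfect. In the second that series diverges but $\Delta_\infty<\infty$. In the third, $\Delta_\infty=\infty$. Evidence for the third regime must take the form of a large lower confidence bound for $\Delta_\infty$, and we now determine how large it can be.

Let $\mathcal L_n(\mu,K)$ be the distribution of the matrix of inner products of the $n$ labelled training curves, and let $d_{TV}$ denote total variation distance. Call a statistic *invariant* if it is a function of this matrix, possibly randomised. Our estimators are invariant, as are cross-validated error rates for principal component and partial least squares classifiers. Define
$$
\underline\Delta=\tfrac14\widehat M(\lambda_1)-(\log n)^2,\qquad \lambda_1=400\,\lambda_0/(\log n)^2 .
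$$

**Theorem 3.2.** *(a) $P(\underline\Delta\le\Delta_\infty)\to1$ uniformly in $\mathcal G$, and $P(\underline\Delta\ge cH_n^\gamma)\to1$ uniformly in $\mathcal F$.*

*(b) For all large $n$ and every $(\mu,K)\in\mathcal F$ there is a function $\mu'$ such that*
$$
\mu_j'=0\ \text{ for }j>CH_n,\qquad \sum_j\theta_j^{-1}\mu_j'^{\,2}\le CH_n^\gamma,\qquad d_{TV}\{\mathcal L_n(\mu,K),\mathcal L_n(\mu',K)\}\le 2/n .
$$

The pair $(\mu',K)$ lies in $\mathcal G$ and in the first regime. So an invariant lower bound for $\Delta_\infty$ with coverage at least $1-\alpha$ over $\mathcal G$ exceeds $CH_n^\gamma$ with probability at most $\alpha+2/n$, at every point of $\mathcal F$. Up to the constant in the exponent, the strongest statement that can be certified in this way is
$$
\mathrm{err}_0\le\exp\{-c\,n^\gamma(\log n)^{2\gamma/a}\}.
$$
This exponent exceeds, by a diverging factor, that of the ideal classifier which is given the first $n$ components exactly.

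### 3.3 Mean functions that cannot be distinguished

All our lower bounds come from one inequality, proved in section A.2. It needs neither (2.2) nor (2.3). It holds for any $n_0$ and $n_1$, and in finite as well as infinite dimensions.

**Theorem 3.3.** *Let $1\le L\le n/2$ and $\mu_1\ne0$. Suppose that $\mu_j'=\mu_j$ outside a finite set $\mathcal J$ of indices exceeding $150n$, and that $\langle\mu,K^k\mu\rangle=\langle\mu',K^k\mu'\rangle$ for $0\le k\le L$. Then, with $V=\sum_{j\in\mathcal J}\theta_j^{-1}(\mu_j^2+\mu_j'^{\,2})$,*
$$
d_{TV}\{\mathcal L_n(\mu,K),\mathcal L_n(\mu',K)\}\le2^{-L}\,(nV/\Delta_1)^{1/2}.
$$

Moment matching is a familiar route to lower bounds; see Cai and Low (2011) and, for unknown covariance, Kong and Valiant (2018). The feature needed here is that each matched moment halves the bound, with no factorial loss, starting only a constant multiple of $n$ components into an arbitrary spectrum.

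**Remark 2.** The moments of order less than $2l$ determine the error of the population partial least squares classifier after $l$ steps, since it optimises over the span of $\mu,K\mu,\dots,K^{l-1}\mu$. Theorem 3.3 thus involves both truncation methods of Delaigle and Hall (2012). When $V/\Delta_1$ grows polynomially, agreement on $O(n)$ principal components, and on the moments used by $O(\log n)$ partial least squares steps, makes two mean functions indistinguishable by invariant methods.

## 4 Conclusion

A training sample of size $n$ determines the series governing near-perfect classification up to $o\{n(\log n)^{2/a}\}$ terms, and no further. The same boundary fixes how small an optimal error rate can be certified by invariant methods. Our sharp results assume Gaussian, fully observed curves and polynomial decay. They identify orders of magnitude; we have not optimised the constants or studied numerical performance.

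## A Appendix: Theoretical details

### A.1 Proofs of the upper bounds

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{HS}$ for the operator, trace and Hilbert–Schmidt norms, and $|Y|_2=(EY^2)^{1/2}$. If $G$ is an $m\times k$ matrix of independent standard normal variables and $D$ is diagonal, then each of the events
$$
s_{\min}(G)<\sqrt m-\sqrt k-u,\qquad \|GD\|>(\sqrt m+u)\|D\|+\|D\|_{HS} \tag{A.1}
$$
has probability at most $e^{-u^2/2}$, where $s_{\min}$ is the least singular value. These are the Gordon–Chevet bounds combined with Gaussian concentration; see Davidson and Szarek (2001). The second extends to $k=\infty$ by monotone convergence.

We also use the Efron–Stein inequality: $\mathrm{var}(Y)\le\sum_iE(Y-Y_i)^2$ if $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th.

Let $M^*(\lambda)=\langle\widehat\mu,(K+\lambda)^{-1}\widehat\mu\rangle$. The first lemma is of a known type (compare Cheng and Montanari, 2024). We prove it in the form required.

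**Lemma A.1.** *With probability tending to 1, uniformly in $\mathcal G$, we have $\lambda_0\asymp n^{-a}$ and*
$$
\sup_{t\ge t_0}\bigg[\Big|\log\frac{\widetilde M(t)}{M^*\{\widehat\lambda(t)\}}\Big|+\Big|\log\frac{\widetilde F(t)}{F\{\widehat\lambda(t)\}}\Big|\bigg]\le Cn^{-1/5}.
$$

*Proof.* Write $\widehat K=m^{-1}\sum_{i\le m}Z_i\otimes Z_i$, where the $Z_i$ are independent $N(0,K)$ and independent of $\widehat\mu$. We condition on $\widehat\mu$. Let $\widehat K_1$ be this sum without its first term, and let $k=\lfloor m/4\rfloor$.

By (A.1), with probability at least $1-Ce^{-cn}$, we have both $\langle v,\widehat K_1v\rangle\ge\langle v,Kv\rangle/16$ on the span of $\phi_1,\dots,\phi_k$, and $\langle v,\widehat Kv\rangle\le Cn^{-a}\|v\|^2$ on the closed span of $\phi_k,\phi_{k+1},\dots$. On this event the minimax principle gives $\theta_k/16\le t_0\le Cn^{-a}$. Since $\frac38\le\widehat q(t_0)\le1$, it follows that $\lambda_0\asymp n^{-a}$. Splitting an arbitrary $v$ into its first $k$ components and the rest also gives
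$$
K\preceq32\widehat K_1+Cn^{-a}I. \tag{A.2}
$$

Fix $t\ge\theta_k/16$. Put $\Sigma=K(K+t)^{-1}$ and $z_i=(K+t)^{-1/2}Z_i$. Then $z_i$ has covariance $\Sigma\preceq I$, and $\mathrm{tr}\,\Sigma=F(t)\le Cm$. Let
$$
Q=(K+t)^{1/2}(\widehat K+t)^{-1}(K+t)^{1/2}=\Big(m^{-1}\sum_iz_i\otimes z_i+I-\Sigma\Big)^{-1}.
$$
Let $Q_i$ be the same operator with $z_i$ omitted, and put $s_i=m^{-1}\langle z_i,Q_iz_i\rangle$. We have $\|Q_1\|\le C$ when (A.2) holds, and $\|Q_1\|\le Cn^a$ always. Hence $E\|Q_1\|^4\le C$. The Sherman–Morrison formula gives
$$
Q_i-Q=\frac{(Q_iz_i)\otimes(Q_iz_i)}{m(1+s_i)},\qquad Qz_i=\frac{Q_iz_i}{1+s_i}. \tag{A.3}
$$
For a fixed trace class operator $B$ we have $|\langle z_1,Bz_1\rangle|_2\le\sqrt3\|B\|_1$. Therefore (A.3) and the Efron–Stein inequality yield
$$
|\mathrm{tr}\,B(Q-Q_1)|_2\le C\|B\|_1m^{-1},\qquad|\mathrm{tr}\,BQ-E\,\mathrm{tr}\,BQ|_2\le C\|B\|_1m^{-1/2}. \tag{A.4}
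$$

Given $Q_1$, the variable $s_1$ has mean $m^{-1}\mathrm{tr}\,\Sigma Q_1$ and variance at most $2m^{-2}\|Q_1\|^2\,\mathrm{tr}\,\Sigma^2$. Using (A.4), we obtain $|s_1|_2\le CF(t)/m\le C$ and $|s_1-Es_1|_2\le Cm^{-1/2}$. Thus $q=(1+Es_1)^{-1}$ lies in $[c,1]$, and $|(1+s_1)^{-1}-q|_2\le Cm^{-1/2}$.

Expanding $\mathrm{tr}\,B=\mathrm{tr}\,BQQ^{-1}$ and using (A.3) and (A.4), we find
$$
\mathrm{tr}\,B=E\frac{\langle z_1,BQ_1z_1\rangle}{1+s_1}+E\,\mathrm{tr}\,BQ(I-\Sigma)=E\,\mathrm{tr}\,BQJ^{-1}+O(\|B\|_1m^{-1/2}),
$$
where $J=(q\Sigma+I-\Sigma)^{-1}$ satisfies $I\preceq J\preceq q^{-1}I$. Replacing $B$ by $JB$ gives, for $B\succeq0$,
$$
|\mathrm{tr}\,BQ-\mathrm{tr}\,BJ|_2\le Cm^{-1/2}\,\mathrm{tr}\,BJ. \tag{A.5}
$$

We claim that each of the ratios
$$
\frac{\widehat q(t)}{q},\qquad\frac{q\,\langle\widehat\mu,(\widehat K+t)^{-1}\widehat\mu\rangle}{M^*(t/q)},\qquad\frac{\widetilde F(t)}{F(t/q)}
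$$
has mean absolute deviation from 1 at most $Cm^{-1/2}$. By (A.3), $\widetilde F(t)=\mathrm{tr}\,\widehat K(\widehat K+t)^{-1}=\sum_is_i/(1+s_i)$. Hence $\widehat q(t)=m^{-1}\sum_i(1+s_i)^{-1}$, which settles the first ratio. For the second, use (A.5) with $B=v\otimes v$ and $v=(K+t)^{-1/2}\widehat\mu$.

For the third, $E\widetilde F(t)=mqEs_1+O\{F(t)m^{-1/2}\}$. Taking $B=\Sigma$ in (A.4) and (A.5) shows that $mqEs_1=F(t/q)\{1+O(m^{-1/2})\}$. Omitting $Z_1$ changes $\mathrm{tr}\,\widehat K(\widehat K+t)^{-1}$ by at most $tm^{-1}\|(\widehat K_1+t)^{-1}Z_1\|^2\le s_1$, so $\mathrm{var}\,\widetilde F(t)\le CF(t)^2/m$. As $F(t)\asymp F(t/q)$, the claim follows.

For $f\in\mathcal S$, $\log f$ is a 1-Lipschitz function of $\log\lambda$, so we may replace $t/q$ by $\widehat\lambda(t)$. By Markov's inequality, each logarithm in the lemma exceeds $n^{-1/5}$ in modulus, at a fixed $t$, with probability at most $Cn^{-3/10}$. Both logarithms are 3-Lipschitz in $\log t$. A union bound over a geometric grid of $O(n^{1/5}\log n)$ points therefore covers $\theta_k/16\le t\le n$. Finally, both vary by only $O(n^{-1})$ over $t\ge n$ when $\mathrm{tr}\,\widehat K\le2\,\mathrm{tr}\,K$, and the probability of this event tends to 1. □

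The use of the three-lines theorem to quantify extrapolation is classical; see Trefethen (2020), and Polyanskiy et al. (2017) for a statistical application. Applying it to a logarithmic ratio gives the relative bound we need.

**Lemma A.2.** *If $f,g\in\mathcal S$ and $|\log(f/g)|\le\epsilon\le1$ on $[\lambda_0,\infty)$, then for $0<\lambda\le\lambda_0$,*
$$
\tanh\big[\tfrac14|\log\{f(\lambda)/g(\lambda)\}|\big]\le\epsilon^{(2/\pi)(\lambda/\lambda_0)^{1/2}} .
$$

*Proof.* Both functions are analytic off $(-\infty,0]$, are positive on $(0,\infty)$, and map the upper and lower half-planes into each other. So $h=\log f-\log g$ is analytic there, with $|\mathrm{Im}\,h|<\pi$. Consequently $|\tanh(h/4)|<1$.

On the strip $0<\mathrm{Re}\,\zeta\le\pi/2$, the function $\lambda_0\sin^2\zeta$ avoids $(-\infty,0]$, and it maps the right edge into $[\lambda_0,\infty)$. The three-lines theorem gives $|\tanh\{h(\lambda_0\sin^2\zeta)/4\}|\le\epsilon^{2\zeta/\pi}$ for real $\zeta$ in the strip. Now use $\zeta\ge\sin\zeta$. □

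The functions $M^*$ and $F$ belong to $\mathcal S$, and $\widehat\lambda(t)$ takes every value in $[\lambda_0,\infty)$ for $t\ge t_0$. By Lemma A.1 and the definitions of $\widehat M$ and $\widehat F$, Lemma A.2 applies with $\epsilon=n^{-1/6}$. Hence, with probability tending to 1 uniformly in $\mathcal G$,
$$
\tanh\big[\tfrac14|\log\{\widehat M(\lambda)/M^*(\lambda)\}|\big]\le n^{-\min\{1,\,(\lambda/\lambda_0)^{1/2}\}/10}\quad\text{for all }\lambda>0, \tag{A.6}
$$
and the same bound holds for $\widehat F/F$.

Next write $\widehat\mu-\mu=\omega^{1/2}\sum_j\theta_j^{1/2}\zeta_j\phi_j$, with independent standard normal $\zeta_j$. The variable $\Lambda=\sup_kk^{-1}\sum_{j\le k}\zeta_j^2$ is finite and has a fixed distribution. The triangle inequality and summation by parts give, for all $\lambda>0$,
$$
\{M^*(\lambda)^{1/2}-M(\lambda)^{1/2}\}^2\le\omega\sum_j\frac{\theta_j\zeta_j^2}{\theta_j+\lambda}\le\omega\Lambda F(\lambda). \tag{A.7}
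$$
In $\mathcal F$, for $\lambda\ge c'H_n^{-a}$ with any fixed $c'>0$, we have $\omega F/M=O\{n^{-1}\max(1,H_n^{1-\gamma})\}$. Therefore, uniformly in $\mathcal F$,
$$
\sup_{\lambda\ge c'H_n^{-a}}|M^*(\lambda)/M(\lambda)-1|=o_p(n^{-c}). \tag{A.8}
$$

*Proof of Theorem 3.1(a).* At $\lambda=r^{-a}$, the right side of (A.6) is at most $\exp\{-c(H_n/r)^{a/2}\}\le e^{-c}$. It therefore bounds $|\widehat M/M^*-1|$ up to a constant. The error in (A.8) is absorbed because $(H_n/r)^{a/2}\le\log n$. □

*Proof of Theorem 3.2(a).* At $\lambda_1\asymp H_n^{-a}$, the right side of (A.6) equals $e^{-2}$ for large $n$. This implies $\frac12\le\widehat M(\lambda_1)/M^*(\lambda_1)\le2$. By (A.7),
$$
\tfrac14\widehat M(\lambda_1)\le M(\lambda_1)+\omega\Lambda F(\lambda_1)\le\Delta_\infty+O_p\{(\log n)^{2/a}\}.
$$
Since $a>1$, the first assertion follows. The second follows from (A.8) and $M(\lambda_1)\asymp H_n^\gamma$. □

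*Proof of Theorem 2.1(a).* As $R_n=o(H_n)$, (A.6) and (A.8) show that $\widehat M/M$ and $\widehat F/F$ converge to 1 in probability, uniformly over $\lambda\ge c'\theta_{R_n+1}$, for every fixed $c'>0$.

Fix small $\eta,\eta'>0$. Let $\chi$ be continuous and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[1+\eta,\infty)$. By partial fractions and the Stone–Weierstrass theorem, the functions $(1+y)/(y+u)$, $u>0$, span a dense subspace of $C[0,\infty]$. Approximating $(1+y)\chi(y)/y$ and rescaling, we obtain finitely many constants $w_l$ and $u_l>0$ such that, for all $x,y>0$,
$$
\Big|\frac{\chi(y/x)}{y}-\sum_l\frac{w_l}{y+u_lx}\Big|\le\frac{\eta'}{y+x}.
$$
Integrate against $\rho$ and $\widehat\rho$, and note that $M(ux)\le\max(1,u^{-1})M(x)$. With probability tending to 1, the two integrals of $y^{-1}\chi(y/x)$ differ by at most $3\eta'M(x)$ for all $x\ge\theta_{R_n+1}/4$. Taking $\eta'=\eta^2/6$, we get
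$$
T_\rho\{(1+\eta)x\}-\eta^2M(x)\le T_{\widehat\rho}(x)\le T_\rho\{x/(1+\eta)\}+\eta^2M(x) \tag{A.9}
$$
for all $x\ge\theta_{R_n+1}/2$. The same holds with $(\sigma,\widehat\sigma,F)$ in place of $(\rho,\widehat\rho,M)$.

For $r\le R_n+1$, the upper bound in (2.2) now gives
$$
T_{\widehat\sigma}\{(1+\eta)^{-2}\theta_r\}\ge r+\lfloor c\eta r\rfloor-C\eta^2r,\qquad T_{\widehat\sigma}\{(1+\eta)^2\theta_r\}\le r-1-\lfloor c\eta r\rfloor+C\eta^2r.
$$
If $\eta$ is small then $C\eta^2r<\lfloor c\eta r\rfloor+\frac12$ for every $r$. Hence $|\log(\widetilde\theta_r/\theta_r)|\le2\eta$.

Put $x_r=\frac12(\theta_r+\theta_{r+1})$, so that $T_\rho(x_r)=\Delta_r$. By (A.9), for $r\le R_n$,
$$
|\widehat\Delta_r-\Delta_r|\le C\eta^2r^\gamma+\sum_{j:\,|\log(\theta_j/x_r)|\le3\eta}\theta_j^{-1}\mu_j^2 .
$$
By the lower bound in (2.2), each index in this sum satisfies $|j-r-\frac12|\le C\eta r$. There are at most $4C\eta r$ such indices, and each contributes $O(r^{\gamma-1})$. Thus $|\widehat\Delta_r/\Delta_r-1|=O(\eta)$ uniformly in $r\le R_n$, and $\eta$ is arbitrary. □

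### A.2 Proof of Theorem 3.3

*Step 1: Reduction.* Let $g_j\in\mathbb R^n$ be the vector of standardised $j$th scores of the $n$ curves, so that the $g_j$ are independent $N(0,I)$. Let $\iota\in\{0,1\}^n$ be the vector of labels. The matrix of inner products is $W+\iota y^T+y\iota^T+\|\mu\|^2\iota\iota^T$, where
$$
W=\sum_j\theta_jg_jg_j^T,\qquad y=\sum_j\mu_j\theta_j^{1/2}g_j .
$$
As $\|\mu\|=\|\mu'\|$, it suffices to compare the laws of $(W,y)$. These do not depend on the signs of the $\mu_j$.

Put $\epsilon_j=\mu_j'^{\,2}-\mu_j^2$, and discard from $\mathcal J$ any index with $\epsilon_j=0$. For $0\le u\le1$, let $P_u$ be the law of $(W,y)$ when $\mu_j\theta_j^{1/2}$ is replaced by $c_j=\{(\mu_j^2+u\epsilon_j)\theta_j\}^{1/2}$. We must bound $d_{TV}(P_0,P_1)$.

*Step 2: Extracting a Wishart matrix.* Let $d=150n$, $\tau=\theta_d$ and $\nu=d-n-2$. Let $Y$ be the matrix with rows $\theta_j^{1/2}g_j^T$, $2\le j\le d$. Since $\theta_j\ge\tau$ in this range, we can represent $Y$ as $\tau^{1/2}\Gamma+B$, where $\Gamma$ has independent standard normal entries and is independent of $B$.

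Given $B$, choose a $(d-1)\times\nu$ matrix $O$ whose columns are orthonormal, and orthogonal both to $(\mu_2,\dots,\mu_d)^T$ and to the $n$ columns of $B$. The rows $h_1^T,\dots,h_\nu^T$ of $O^T\Gamma$ are independent $N(0,I)$ vectors, independent of $(I-OO^T)Y$. They contribute $\tau\sum_ih_ih_i^T$ to $W$ and nothing to $y$. Thus, under $P_u$,
$$
W=\theta_1g_1g_1^T+\tau\sum_{i\le\nu}h_ih_i^T+\sum_{j\in\mathcal J}\theta_jg_jg_j^T+W_0,\qquad y=c_1g_1+\sum_{j\in\mathcal J}c_jg_j+y_0 .
$$
Here $g_1$, the $h_i$, the $g_j$ for $j\in\mathcal J$, and the pair $(W_0,y_0)$ are independent.

*Step 3: Differentiating the Laplace transform.* Let $S$ be symmetric with $\|S\|<1/(2\theta_1)$, and let $\xi\in\mathbb R^n$. Put
$$
\varphi=\exp(\tfrac12\mathrm{tr}\,SW+\xi^Ty),\qquad \Omega_x=(I-xS)^{-1},\qquad D=\Omega_\tau-I.
$$
Then $E_u\varphi=\prod_j(\det\Omega_{\theta_j})^{1/2}\exp(\frac12c_j^2\xi^T\Omega_{\theta_j}\xi)$, and $E_u\varphi^2$ is bounded in $u$. Hence
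$$
\frac{d}{du}E_u\varphi=\tfrac12\,(E_u\varphi)\sum_{j\in\mathcal J}\epsilon_j\theta_j\,\xi^T\Omega_{\theta_j}\xi .
$$
The matrices $\Omega_x$ commute and satisfy
$$
x\Omega_x=\theta_1\Omega_{\theta_1}+(x-\theta_1)\Omega_{\theta_1}\Omega_x,\qquad\Omega_x=\Omega_\tau+(x/\tau-1)D\,\Omega_x .
$$
Substitute the second identity $L$ times into the first. This expresses $x\Omega_x$ as a polynomial in $x$ of degree at most $L$, plus $(x-\theta_1)(x/\tau-1)^L\Omega_{\theta_1}D^L\Omega_x$. By the moment condition the polynomial contributes nothing. So, with $\beta_j=\epsilon_j(\theta_j-\theta_1)(\theta_j/\tau-1)^L$,
$$
\frac{d}{du}E_u\varphi=\tfrac12\,(E_u\varphi)\sum_{j\in\mathcal J}\beta_j\,\xi^T\Omega_{\theta_1}D^L\Omega_{\theta_j}\xi . \tag{A.10}
$$

*Step 4: Representing the derivative by a signed measure.* Put $A_i=h_ih_i^T-I$, and let $U$ be the average of $A_{i_1}\cdots A_{i_L}$ over all ordered $L$-tuples of distinct indices. Kong and Valiant (2018) used averages of this kind to estimate moments; here one is used for a lower bound. For $0<u<1$ define
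$$
\Upsilon_u=\frac{g_1^TUv}{2c_1},\qquad v=\sum_{j\in\mathcal J}\frac{\beta_j}{c_j}\,g_j .
$$
Tilt the probability measure by $\varphi/E_u\varphi$. Since $\varphi$ factorises, the variables listed in Step 2 remain independent. Now $g_j$ has mean $c_j\Omega_{\theta_j}\xi$ and $h_i$ is $N(0,\Omega_\tau)$, so $U$ has mean $D^L$. It follows that (A.10) equals $E_u(\varphi\Upsilon_u)$.

Thus $P_1-P_0$ has the same Laplace transform, near the origin, as the signed measure
$$
\mathcal E\mapsto\int_0^1E_u\big[\Upsilon_u\,1\{(W,y)\in\mathcal E\}\big]\,du .
$$
The necessary integrability follows from Step 5 and the Cauchy–Schwarz inequality. The two measures are therefore equal, and
$$
d_{TV}(P_0,P_1)\le\tfrac12\int_0^1|\Upsilon_u|_2\,du. \tag{A.11}
$$

*Step 5: The second moment.* The $A_i$ are independent and centred, so only tuples containing the same indices are correlated. Hence
$$
E\|U\|_{HS}^2=\frac{1}{\nu(\nu-1)\cdots(\nu-L+1)}\sum_{\pi}E\,\mathrm{tr}\big\{A_1\cdots A_L(A_{\pi(1)}\cdots A_{\pi(L)})^T\big\},
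$$
where $\pi$ runs over the permutations of $1,\dots,L$. The sum depends only on the covariances $E\{(A_1)_{ij}(A_1)_{kl}\}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$.

Let $G$ and $G'$ be independent $n\times n$ standard normal matrices, and put $\Xi=\frac12\{G+G^T+\mathrm i(G'+G'^T)\}$. Then $E\,\Xi_{ij}\Xi_{kl}=0$, and $E\,\Xi_{ij}\bar\Xi_{kl}$ equals the covariance just given. By Wick's formula, the sum over $\pi$ is exactly $E\|\Xi^L\|_{HS}^2$.

From (A.1), $(E\|G\|^{2L})^{1/(2L)}\le2\sqrt n+\sqrt{2L}\le3\sqrt n$. Since $\|\Xi\|\le\|G\|+\|G'\|$, the sum is at most $n(36n)^L$. As $\nu-L+1\ge144n$, we obtain $E\|U\|_{HS}^2\le n4^{-L}$.

Finally, $|\beta_j|\le\theta_1(\mu_j^2+\mu_j'^{\,2})$ and $c_j^2\ge\min(u,1-u)\,\theta_j(\mu_j^2+\mu_j'^{\,2})$. So $v$ is $N(0,s^2I)$ with $s^2\le\theta_1^2V/\min(u,1-u)$. Using independence and $c_1^2=\theta_1^2\Delta_1$,
$$
|\Upsilon_u|_2^2=\frac{s^2E\|U\|_{HS}^2}{4c_1^2}\le\frac{4^{-L}\,nV}{4\Delta_1\min(u,1-u)}.
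$$
Since $\int_0^1\min(u,1-u)^{-1/2}du=2\sqrt2$, the theorem follows from (A.11). □

### A.3 Proofs of the lower bounds

From now on $n$ is large, $d=150n$ and $L=\lceil2(a+3)\log n\rceil$. With this choice, the bound in Theorem 3.3 is at most $n^{-1}$ whenever $\Delta_1\ge C_0^{-1}$ and $V\le CH_n^\gamma$. The next lemma supplies perturbations with vanishing moments, without moving any eigenvalue.

**Lemma A.3.** *Under (2.2) there are an integer $N\asymp H_n$ and real polynomials $e_j$, zero unless $d<j\le2N$, with the following properties. For all complex $z$ and all polynomials $p$ of degree at most $L+1$,*
$$
p(z)=\sum_je_j(z)\,p(\theta_j),\qquad|e_j(z)|\le Cj^{a-1}N^{-a}\exp\{C(N^a|z|)^{1/2}\}. \tag{A.12}
$$

*Proof.* Put $b_0=4$ and $b_k=(2k-1)^2$ for $k\ge1$. Let $N$ be the least integer with $b_{L+1}\theta_N\le\theta_{d+1}$, so that $N\asymp nL^{2/a}\asymp H_n$. For $N<s\le2N$ and $0\le k\le L+1$, let $j(s,k)$ be the largest $j$ with $\theta_j\ge b_k\theta_s$. Then $d<j(s,k)\le2N$ and, by (2.2), $\theta_{j(s,k)}=b_k\theta_s\{1+O(n^{-1})\}$.

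For fixed $s$ these $L+2$ points are distinct. Let $\ell_{sk}$ be their Lagrange basis polynomials. Since $L^3/n\to0$, we have, with $\zeta=z/\theta_s$,
$$
|\ell_{sk}(z)|\le2\prod_{0\le i\le L+1,\ i\ne k}\frac{1+|\zeta|/b_i}{|1-b_k/b_i|}.
$$
We use the formula $\cos(\pi x/2)=\prod_{i\ge1}(1-x^2/b_i)$. The product of the numerators is at most $(1+|\zeta|/4)\cosh(\pi|\zeta|^{1/2}/2)\le\exp(3|\zeta|^{1/2})$. The product of the denominators can only decrease if we include all $i>L+1$. It then equals $|\cos\pi|=1$ if $k=0$, and $|1-b_k/4|\,\pi(2k-1)/4$ if $k\ge1$. Hence
$$
|\ell_{sk}(z)|\le Cb_k^{-3/2}\exp\{C(N^a|z|)^{1/2}\}.
$$

Define $e_j=N^{-1}\sum_{(s,k):\,j(s,k)=j}\ell_{sk}$. Averaging the interpolation formulae over $s$ gives the identity in (A.12).

If $j(s,k)=j$ then $b_k\asymp(N/j)^a$, which allows $O\{(N/j)^{a/2}\}$ values of $k$. For each of them, $\theta_s$ lies in an interval of length $(\theta_j-\theta_{j+1})/b_k\le Cj^{-1}N^{-a}$. By (2.2) this allows $O(N/j)$ values of $s$. The bound in (A.12) follows, since
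$$
N^{-1}(N/j)^{a/2}(N/j)(j/N)^{3a/2}=j^{a-1}N^{-a}.\qquad\square
$$

We first pass from invariant to arbitrary estimators. Fix any eigenvalues satisfying (2.2), and take $\mu_j=(j^{\gamma-1}\theta_j)^{1/2}$. Call a sequence $(\epsilon_j)$ *admissible* if it vanishes outside $d<j\le2N$, satisfies $|\epsilon_j|\le\frac12\mu_j^2$, and has $\sum_j\epsilon_j\theta_j^k=0$ for $0\le k\le L$. Put $\mu_j'=(\mu_j^2+\epsilon_j)^{1/2}$.

Let $O$ be a uniformly distributed orthogonal transformation of the span of $\phi_1,\dots,\phi_{2N}$, extended by the identity. The random pairs $(O\mu,OKO^T)$ and $(O\mu',OKO^T)$ define two priors on $\mathcal F$. The quantities $\Delta_r$ and $M(\lambda)$ do not depend on $O$.

Under both priors, the components of the data beyond the first $2N$ have the same law and are independent of the rest. The rest is a uniformly rotated $n$-tuple of vectors, whose conditional law depends only on their inner products. By Theorem 3.3 in dimension $2N$, the two marginal laws of the data are within $n^{-1}$ in total variation. Le Cam's two-point argument then gives the following principle.

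(∗) If an admissible sequence changes $\Delta_r$ or $M(\lambda)$ by an amount $\kappa$, then every estimator of that quantity errs by at least $\kappa/2$, with probability at least $\frac12(1-n^{-1})$, at some point of $\mathcal F$ having the given eigenvalues.

We shall also use the following bound, valid throughout $\mathcal F$:
$$
N^{\gamma-2a}j^{a-1}\le C\mu_j^2\qquad(j\le2N). \tag{A.13}
$$

*Proof of Theorem 2.1(b).* We may decrease $b$ so that $2bH_n\le N$. It is enough to treat $bH_n\le r\le2bH_n$, since a larger $r$ lies in this range for a larger sample size, and additional data can be ignored. Constants with subscript $b$ may depend on $b$.

Let $l=\lfloor\eta r\rfloor$, where $\eta\le\frac12$ will be chosen below. We move mass from the $l$ indices after $r$ to the $l$ indices ending at $r$, and then restore the moments:
$$
\epsilon_j=w\sum_{i=r-l+1}^{r}\big\{\delta_{ji}-\delta_{j,i+l}-e_j(\theta_i)+e_j(\theta_{i+l})\big\},\qquad w=c_bN^{\gamma-1-a}.
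$$
This sequence vanishes outside $d<j\le2N$, and its moments vanish by (A.12).

Cauchy's estimate on discs of radius $N^{-a}$ gives $|e_j'(x)|\le C_bj^{a-1}$ for $0\le x\le\theta_{r-l}$. Also $\theta_i-\theta_{i+l}\le C_b\eta N^{-a}$. So the terms involving $e_j$ contribute at most $C_bwl\eta N^{-a}j^{a-1}$ to $|\epsilon_j|$. By (A.13), the sequence is admissible if $c_b$ is small. The change in $\Delta_r$ is
$$
\sum_{j\le r}\theta_j^{-1}\epsilon_j\ge wl\Big(cr^a-C_b\eta N^{-a}\sum_{j\le r}j^{2a-1}\Big)\ge wlr^a(c-C_b\eta).
$$
For a small fixed $\eta$ this is at least a positive multiple of $N^\gamma$. Since $\Delta_r\le CN^\gamma$ throughout $\mathcal F$, (∗) completes the proof. □

*Proof of Theorem 3.1(b).* Let $\lambda=r^{-a}$ and $\epsilon_j=\kappa(\theta_j+\lambda)e_j(-\lambda)$. Applying (A.12) to $p(x)=(x+\lambda)x^k$ at $z=-\lambda$ shows that the moments of order $k\le L$ vanish. Applying it to $p=1$ shows that $M(\lambda)$ changes by exactly $\kappa$. Moreover
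$$
|\epsilon_j|/\mu_j^2\le C\kappa N^{-\gamma}(1+N^a\lambda)\exp\{C(N^a\lambda)^{1/2}\}.
$$
So the sequence is admissible with $\kappa=cN^\gamma\exp\{-C'(H_n/r)^{a/2}\}$, for a suitable constant $C'$. Since $M(\lambda)\le CN^\gamma$ throughout $\mathcal F$, the result follows from (∗). □

*Proof of Theorem 3.2(b).* Now let $(\mu,K)$ be any point of $\mathcal F$, and let $A\ge2$ be an integer. Define $\mu^{[n]}$ by $\mu_j^{[n]}=0$ for $j>AN$ and
$$
(\mu_j^{[n]})^2=\mu_j^2+\sum_{i>AN}\mu_i^2\,e_j(\theta_i)\qquad(j\le AN),
$$
where $\mu_j^{[n]}$ has the sign of $\mu_j$. By (A.12) and (A.13), the sum is at most $CA^{\gamma-a}\mu_j^2$ in modulus. Fix $A$ so that this is at most $\frac12\mu_j^2$. Then $\mu'=\mu^{[n]}$ is well defined and has the first two properties in the theorem. It agrees with $\mu$ for $j\le150n$ and, by (A.12), has the same moments up to order $L$.

It follows that $\mu^{[n]}$ and $\mu^{[2n]}$ satisfy the conditions of Theorem 3.3 with $V\le CH_n^\gamma$. Apply this fact at sample size $2^in$, and retain only $n_0$ and $n_1$ of the curves from the two populations. We obtain
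$$
d_{TV}\big\{\mathcal L_n(\mu^{[2^in]},K),\ \mathcal L_n(\mu^{[2^{i+1}n]},K)\big\}\le2^{-i}n^{-1}\qquad(i\ge0).
$$
As $i\to\infty$ we have $\mu^{[2^in]}\to\mu$ in $L_2$, so the corresponding laws converge weakly to $\mathcal L_n(\mu,K)$. Total variation distance is lower semicontinuous under weak convergence. Summing over $i$ gives the bound $2/n$. □
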